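# Inertial Extragradient Method for Strongly Pseudomonotone Lipschitz-Type Equilibrium Problems in Real Hilbert Spaces: A Sharp Square-Root Condition on Vanishing Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study an inertial extragradient method with prescribed stepsizes $\xi_n\to0$ for solvable, strongly pseudomonotone equilibrium problems with a Lipschitz-type bifunction. Rehman et al. proved strong convergence when $\sum\xi_n=\infty$ and the inertial terms are summable. We show that the exact requirement on the stepsizes is $\sum\sqrt{\xi_n}=\infty$. Under this condition, explicit inertial parameters that depend only on the stepsizes give strong convergence, with no safeguard on the inertial terms. For a general bifunction, the first subproblem evaluates it at the current iterate. The extrapolated point may be used when it passes a simple test. If $\sum\sqrt{\xi_n}<\infty$, there is a strongly monotone problem in $\ell^2$ on which every choice of inertial parameters fails. Moreover, an error of order $e^{-\rho_n}$, with $\rho_n\to\infty$, can be guaranteed on all problems of the class if and only if $\rho_n=o(\sum_{k<n}\sqrt{\xi_k})$. For Lipschitz continuous, strongly pseudomonotone variational inequalities, every positive null sequence of stepsizes works with suitable inertia.

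**Keywords:** inertial extragradient method; strongly pseudomonotone equilibrium problem; Lipschitz-type condition; summable stepsizes; convergence rate; lower bound

## 1. Introduction

Consider a real Hilbert space $\mathbb E$, a nonempty closed convex set $C\subset\mathbb E$, and a bifunction $f$ that vanishes on the diagonal of $C\times C$. The associated equilibrium problem [1] is

$$\text{find } u^*\in C \text{ with } f(u^*,v)\ge0 \text{ for every } v\in C. \tag{1}$$

Variational inequalities, saddle point problems and Nash games all fit this form. The extragradient method [2] solves (1) through two convex programs per iteration, with a stepsize limited by the Lipschitz-type constants of $f$. For strongly pseudomonotone $f$, Hieu [3] avoided these constants by using stepsizes with

$$T_1:\ \xi_n\to0,\qquad T_2:\ \sum_n\xi_n=\infty .$$

Building on [3,4], Rehman, Kumam, Argyros, Deebani and Kumam [5] added inertia:

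$$\begin{aligned} w_n&=u_n+\theta_n(u_n-u_{n-1}),\\ v_n&=\arg\min_{y\in C}\{\xi_nf(w_n,y)+\tfrac12\|w_n-y\|^2\},\\ u_{n+1}&=\arg\min_{y\in C}\{\xi_nf(v_n,y)+\tfrac12\|w_n-y\|^2\}. \end{aligned} \tag{2}$$

Their main theorem gives strong convergence under $T_1$, $T_2$ and an on-line rule that enforces

$$0\le\theta_n\le\theta<1,\qquad \sum_n\theta_n\|u_n-u_{n-1}\|<\infty. \tag{3}$$

For a related one-step method, Hieu [6] used nondecreasing $\theta_n\le\theta<1/3$ in place of (3), again under $T_1$ and $T_2$. Izuchukwu et al. [7] obtained weak convergence in the pseudomonotone case with bounds on $\theta_n$ tied to a relaxation parameter. Linear rates are known for self-adaptive stepsizes, which are computed from the bifunction [8,9]. The present paper concerns stepsizes that are prescribed in advance and tend to zero.

Inertial methods go back to Polyak [10] and Nesterov [11]. In convex minimization, Güler [12] found that an accelerated proximal method reduces the objective gap at the rate $(\sum_{k<n}\sqrt{\xi_k})^{-2}$. Jang, Das Gupta and Ryu [13] proved an exact finite-horizon lower bound on this gap for prescribed stepsizes, adapting a construction of Drori and Taylor [14]. Attouch and Cabot treated general inertial parameters for convex minimization [15] and for relaxed resolvent iterations [16]; see also [17]. These analyses use an objective function or a monotone operator, and neither is available for (1).

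We prove the following for solvable, strongly pseudomonotone Lipschitz-type problems and stepsizes satisfying $T_1$.

1. **Stepsizes.** With suitable $\theta_n$, condition $T_2$ can be weakened to $\sum\sqrt{\xi_n}=\infty$, and in $\ell^2$ it can be weakened no further (Theorems 2 and 3).
2. **Inertia.** The summability in (3) can be dropped. For nonincreasing stepsizes satisfying $T_2$, every sequence $\theta_n\in[0,\theta]$ with $\theta<1$ is allowed (Corollary 1).
3. **Rates.** We determine exactly which rates can be guaranteed on the whole class (Theorem 3). For $\xi_n=1/(n+1)$ we obtain $O(\exp(-n^s))$ for any prescribed $s<1/2$. Under (3) the error may decay only polynomially.

These statements concern a variant of (2) with the same cost. Its first subproblem uses $f(u_n,\cdot)$, as in Polyak's heavy-ball method. They also apply to (2) itself when the hypotheses on $f$ extend to the points $w_n$ and the test (5) below holds. The test is automatic for bifunctions monotone on $\mathbb E$ and for variational inequalities with an operator Lipschitz on $\mathbb E$. The theorem of [5] is recovered in Theorem 1(ii).

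Section 2 collects the tools we need. Section 3 presents the algorithm, its convergence and the lower bound. Section 4 treats variational inequalities, and Section 5 works out two examples.

## 2. Background

We write $P_C$ for the metric projection onto $C$. As in [5], a function $h:C\to\mathbb R$ is *subdifferentiable on $C$* if for each $u\in C$ there is $z\in\mathbb E$ with $h(v)-h(u)\ge\langle z,v-u\rangle$ for all $v\in C$. Such a function is convex and lower semicontinuous on $C$.

**Definition 1.** Let $\gamma,c_1,c_2>0$. On a set $D$, a bifunction $f$

(i) is *strongly monotone* if $f(u,v)+f(v,u)\le-\gamma\|u-v\|^2$ for all $u,v\in D$, and *monotone* if this holds with $0$ on the right;

(ii) is *strongly pseudomonotone* if $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$ for all $u,v\in D$;

(iii) satisfies the *Lipschitz-type condition* [18] if
$$f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2\qquad(u,v,w\in D).$$

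**Lemma 1** ([19]). *Let $h:C\to\mathbb R$ be convex and lower semicontinuous, $\xi>0$ and $w\in\mathbb E$. Then $\xi h+\frac12\|w-\cdot\|^2$ has a unique minimizer $z$ on $C$, and*
$$\xi\,(h(y)-h(z))\ge\langle w-z,y-z\rangle\qquad(y\in C).$$

**Lemma 2** ([20]). *Suppose $y_n\ge0$ and $y_{n+1}\le(1-\beta_n)y_n+\beta_n\varepsilon_n$, where $\beta_n\in[0,1]$, $\sum\beta_n=\infty$ and $\varepsilon_n\to0$. Then $y_n\to0$.*

## 3. Convergence Analysis of the Algorithm

**Assumption 1.** Let $C\subset D\subset\mathbb E$ and $f:D\times D\to\mathbb R$.

- $f_1$. We have $f(u,u)=0$ on $C$, and there are a solution $u^*$ of (1) and $\gamma>0$ such that
$$W(u):=-f(u,u^*)\ge\gamma\|u-u^*\|^2\qquad(u\in C).$$
- $f_2$. The Lipschitz-type condition holds on $D$.
- $f_3$. For each $x\in D$, the function $f(x,\cdot)$ is convex and lower semicontinuous on $C$.

The inequality in $f_1$ holds for every solvable, strongly pseudomonotone problem. Thus the hypotheses of [5] give Assumption 1 with $D=C$. The proof in [5] also applies $f_2$ and $f_3$ at $w_n$, which may lie outside $C$. The set $D$ makes this requirement explicit.

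**Algorithm 1.**

**Initialization:** Take $u_{-1},u_0\in C$ and stepsizes $\xi_n>0$.

**Iterative steps:** Take $\theta_n\ge0$, put $w_n=u_n+\theta_n(u_n-u_{n-1})$, and select $x_n\in\{u_n,w_n\}\cap D$.

**Step 1:** $\displaystyle v_n=\arg\min_{y\in C}\{\xi_nf(x_n,y)+\tfrac12\|w_n-y\|^2\}$.

**Step 2:** $\displaystyle u_{n+1}=\arg\min_{y\in C}\{\xi_nf(v_n,y)+\tfrac12\|w_n-y\|^2\}$.

Following [11,15], we describe the inertia by numbers $t_n\ge1$ with

$$t_n=1+\theta_{n+1}t_{n+1}\qquad(n\ge0). \tag{4}$$

One may prescribe $t_n$ and solve (4) for $\theta_{n+1}$. If instead parameters $\theta_n\le\theta<1$ are given, we take
$$t_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots\le\frac1{1-\theta}.$$
Our arguments concern a single run, so $\theta_n$ may depend on the iterates. Put
$$\lambda_n=\xi_nt_n,\qquad \Lambda_n=\sum_{k<n}\lambda_k .$$

Fix any $c_3\ge0$. We call $x_n$ *admissible* if

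$$f(u_n,x_n)+f(x_n,u_n)\le c_3\|u_n-x_n\|^2. \tag{5}$$

The choice $x_n=u_n$ is always admissible and needs only $D=C$. The choice $x_n=w_n$ gives (2).

Our conditions on the parameters are the following.

- $S_1$. $\xi_nt_n^2\to0$.
- $S_2$. $\sum_n\xi_nt_n=\infty$.
- $S_3$. There are $\sigma\in(0,1]$ and a nonincreasing sequence $\omega_n\ge\xi_nt_n^2$ such that
$$\theta_{n+1}^2\,\frac{\omega_{n+1}}{\xi_{n+1}}\le\Big(1-\frac{\sigma}{t_n}\Big)\frac{\omega_n}{\xi_n}\quad\text{for all large } n.$$

**Remark 1.** If $\theta_n\le\theta<1$, then $S_1$ and $S_2$ are equivalent to $T_1$ and $T_2$. Condition $S_3$ holds in each of the following cases.

(a) The sequence $\xi_n$ is nonincreasing and $\theta_n\le\theta<1$. Take $\omega_n=\xi_n/(1-\theta)^2$ and $\sigma=1-\theta^2$.

(b) The sequence $\xi_n$ is bounded and $\theta_{n+1}\le\theta\min\{1,\sqrt{\xi_{n+1}/\xi_n}\}$ with $\theta<1$. Take $\omega_n=\sup_k\xi_k/(1-\theta)^2$ and $\sigma=1-\theta^2$.

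(c) The sequence $\xi_nt_n^2$ is nonincreasing. Take $\omega_n=\xi_nt_n^2$ and $\sigma=1$. The inequality becomes $(t_n-1)^2\le t_n(t_n-1)$.

In Lemmas 3–6, Assumption 1 is in force. We use the notation
$$c=\max\{c_1,c_2,c_3\},\qquad \delta_n=\sqrt{c\,\xi_n},$$
$$a_n=\|u_n-u^*\|^2,\qquad \Delta_n=\|u_{n+1}-u_n\|^2+\|u_{n+1}-w_n\|^2 .$$

**Lemma 3.** *If $\delta_n\le1/4$, then*

$$\|u_{n+1}-v_n\|\le2\delta_n\sqrt{\Delta_n}\le\tfrac12\sqrt{\Delta_n}, \tag{6}$$

$$\langle u_{n+1}-w_n,u_{n+1}-u^*\rangle\le-\xi_nW(v_n)+3\delta_n\Delta_n, \tag{7}$$

$$\xi_nW(u_{n+1})\le\xi_nW(v_n)+c\,\xi_na_{n+1}+\Delta_n. \tag{8}$$

*If $x_n$ is also admissible, then*

$$2\xi_nf(u_n,u_{n+1})\le\|w_n-u_n\|^2-(1-9\delta_n)\Delta_n. \tag{9}$$

**Proof.** Drop the index $n$, and write $u^+=u_{n+1}$ and $e=\|u^+-v\|$. By Lemma 1, for all $y\in C$,

$$\xi\,[f(x,y)-f(x,v)]\ge\langle w-v,y-v\rangle, \tag{10}$$

$$\xi\,[f(v,y)-f(v,u^+)]\ge\langle w-u^+,y-u^+\rangle. \tag{11}$$

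We bound $f(v,u^+)$ from below by $f_2$ at $(x,v,u^+)$ and (10) with $y=u^+$. We bound it from above by (11) with $y=v$. This gives

$$e^2-\delta^2(\|x-v\|^2+e^2)\le\xi f(v,u^+)-\langle w-u^+,u^+-v\rangle\le0. \tag{12}$$

Since $\|x-v\|\le\sqrt\Delta+e$, we get $e\le\delta(\sqrt\Delta+2e)$, which proves (6). Consequently, for $y\in\{u,w\}$,
$$\|y-v\|^2\le\tfrac94\Delta,\qquad \|y-v\|^2+e^2\le\tfrac52\Delta .$$
Also $\|w-u\|^2\le2\Delta$. Now (12) yields
$$|\xi f(v,u^+)|\le2\delta\Delta+\tfrac52\delta^2\Delta\le3\delta\Delta .$$
Inequality (7) follows from (11) with $y=u^*$.

Condition $f_2$ at $(v,u^+,u^*)$ reads
$$W(u^+)\le W(v)+f(v,u^+)+ce^2+c\|u^+-u^*\|^2 .$$
This gives (8), because $3\delta+\delta^2/4\le1$.

Finally, let $x$ be admissible. Apply $f_2$ at $(u,v,u^+)$ and at $(u,x,v)$, and then apply (5). Since $\frac52+(2+\frac94)+2\le9$,
$$f(u,u^+)\le f(x,v)-f(x,u)+f(v,u^+)+9c\Delta .$$
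From (10) with $y=u$ and (11) with $y=v$,
$$2\xi\,[f(x,v)-f(x,u)]\le\|w-u\|^2-\|w-v\|^2-\|u-v\|^2,$$
$$2\xi f(v,u^+)\le\|w-v\|^2-\|w-u^+\|^2 .$$
By (6), $\|u-v\|^2\ge\|u-u^+\|^2-4\delta\Delta$. Combining these estimates and using $4\delta+18\delta^2\le9\delta$ proves (9). □

Next, define
$$A_n=a_n+2t_n\langle u_n-u^*,w_n-u_n\rangle .$$

**Lemma 4.** *If $\delta_n\le1/4$ and $d_n=u_{n+1}-u_n$, then*

$$A_{n+1}-A_n\le-2\lambda_nW(v_n)+6t_n\delta_n\Delta_n-\|d_n\|^2+2t_n\langle d_n,w_n-u_n\rangle. \tag{13}$$

*In particular,*

$$A_{n+1}-A_n\le-2\lambda_nW(v_n)+5t_n\Delta_n. \tag{14}$$

**Proof.** By (4), $t_{n+1}(w_{n+1}-u_{n+1})=(t_n-1)d_n$. Hence
$$A_{n+1}=a_n-\|d_n\|^2+2t_n\langle u_{n+1}-u^*,d_n\rangle .$$
Writing $d_n=(u_{n+1}-w_n)+(w_n-u_n)$, we obtain
$$A_{n+1}-A_n=-\|d_n\|^2+2t_n\langle u_{n+1}-u^*,u_{n+1}-w_n\rangle+2t_n\langle d_n,w_n-u_n\rangle .$$
Now (7) gives (13). For (14), use $6\delta_n\le\frac32$ and $2\langle d_n,w_n-u_n\rangle\le2\sqrt2\,\Delta_n$. □

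If $f(u,v)$ had the form $g(v)-g(u)$, the terms $f(u_n,u_{n+1})$ in (9) would telescope. The next two lemmas show that the Lipschitz-type condition alone provides a substitute for this.

**Lemma 5.** *Let $y_0,\dots,y_m\in C$ and $\mu_0,\dots,\mu_{m-1}>0$. Put $\mu=\sum_k\mu_k$ and $S=\sum_k\|y_{k+1}-y_k\|^2/\mu_k$. Then*
$$f(y_0,y_m)\le\sum_{k<m}f(y_k,y_{k+1})+4c\mu S .$$

**Proof.** We use induction on $m$, the case $m=0$ being trivial. By the Cauchy–Schwarz inequality,
$$\|y_i-y_j\|^2+\|y_j-y_l\|^2\le\mu S\qquad(i\le j\le l).$$
Let $j$ be the least index with $\mu_0+\dots+\mu_j\ge\mu/2$. Two applications of $f_2$ give
$$f(y_0,y_m)\le f(y_0,y_j)+f(y_j,y_{j+1})+f(y_{j+1},y_m)+2c\mu S .$$
The chains $y_0,\dots,y_j$ and $y_{j+1},\dots,y_m$ each have fewer than $m$ links and total weight at most $\mu/2$. By the induction hypothesis, their error terms add up to at most $2c\mu S$. □

**Lemma 6.** *In the setting of Lemma 5, let $T>0$ satisfy $\mu_k\le T$ for all $k$. Then*
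$$-\sum_{k<m}f(y_k,y_{k+1})\le W(y_0)+2c\|y_0-u^*\|^2+14cTS+\frac{2c}{T}\sum_{k<m}\mu_k\|y_{k+1}-u^*\|^2 .$$

**Proof.** Starting from the last link, group the links into consecutive blocks of total weight in $[T,2T)$. This may leave one initial block of weight less than $T$.

Consider a block running from $y_i$ to $y_j$, and let $S'$ be its share of $S$. Any two of its points have squared distance at most $2TS'$. Lemma 5 and $f_2$ at $(y_i,y_j,u^*)$ give
$$-\sum_{i\le k<j}f(y_k,y_{k+1})\le W(y_i)-W(y_j)+10cTS'+c\|y_j-u^*\|^2 .$$
Every point $y_l$ of the block satisfies $\|y_j-u^*\|^2\le2\|y_l-u^*\|^2+4TS'$. For the short initial block, take $l=0$. For any other block, average over $l=k+1$ with weights $\mu_k$ to get
$$\|y_j-u^*\|^2\le\frac2T\sum_{i\le k<j}\mu_k\|y_{k+1}-u^*\|^2+4TS' .$$
Summing over the blocks and using $W(y_m)\ge0$ completes the proof. □

**Theorem 1.** *Let Assumption 1, $S_1$ and $S_2$ hold, and consider the sequences generated by Algorithm 1.*

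*(i) Suppose that $S_3$ holds and every $x_n$ is admissible. Then $u_n$, $v_n$ and $w_n$ converge strongly to $u^*$, and for every $\gamma'\in(0,\gamma)$,*
$$\|u_n-u^*\|+\|v_n-u^*\|+\|w_n-u^*\|=O\big(e^{-\gamma'\Lambda_n}\big).$$

*(ii) Strong convergence also holds, without $S_3$ or admissibility, if $\sum_nt_n^2\|w_n-u_n\|^2<\infty$.*

**Proof.** (i) Put $T=\sigma/(112c)$. Let $\eta\in(0,\frac14]$ satisfy $\eta^2\le T$ and $36\sqrt c\,\eta\le\sigma$. It will be chosen small at the end.

The inequality displayed in $S_3$ is unchanged when $\omega_n$ is multiplied by a positive constant. If $\omega_n\to0$, multiply it by $1/\eta$. Otherwise, multiply it by $\eta/\omega_0$ and use $S_1$. In either case there is $N$ such that, for $n\ge N$, that inequality holds and
$$\xi_nt_n^2\le\eta\,\omega_n,\qquad \omega_n\le\eta .$$
From now on $n\ge N$. Define
$$K_n=\frac{\omega_n}{\xi_n}\|w_n-u_n\|^2,\qquad Q_n=\frac{\omega_n}{\lambda_n}\Delta_n,\qquad V_n=\lambda_nW(v_n).$$
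Then

$$\lambda_n\le\lambda_nt_n\le\eta^2,\qquad t_n\delta_n\le\frac{\sigma}{36},\qquad t_n\Delta_n\le\eta Q_n,\qquad t_n^2\|w_n-u_n\|^2\le\eta K_n. \tag{15}$$

In particular, Lemmas 3 and 4 apply.

*The inertial term.* By $S_3$, $K_{n+1}\le(t_n-\sigma)Q_n$. Multiplying (9) by $\omega_n/\xi_n$ and adding, we obtain

$$K_{n+1}-K_n+2\omega_nf(u_n,u_{n+1})\le-(\sigma-9t_n\delta_n)Q_n\le-\tfrac34\sigma Q_n. \tag{16}$$

*A substitute for the objective function.* In the spirit of Rockafellar's construction of a potential from chains [21], put
$$p_k=-f(u_k,u_{k+1})-14cT\frac{\Delta_k}{\lambda_k}-\frac{2c}{T}\lambda_ka_{k+1},\qquad \Pi_n=\sup_{m\ge n}\sum_{k=n}^{m-1}p_k .$$
The empty sum is included. Lemma 6 with the weights $\lambda_k$ shows that

$$0\le\Pi_n\le W(u_n)+2ca_n. \tag{17}$$

By definition, $\Pi_n\ge p_n+\Pi_{n+1}$. Since $\omega_{n+1}\le\omega_n\le\eta$ and $28cT=\sigma/4$,

$$2\omega_{n+1}\Pi_{n+1}-2\omega_n\Pi_n\le2\omega_nf(u_n,u_{n+1})+\frac\sigma4Q_n+\frac{4c\eta}{T}\lambda_na_{n+1}. \tag{18}$$

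*The Lyapunov sequence.* Let $L_n=A_n+K_n+2\omega_n\Pi_n$. Adding (14), (16) and (18) gives

$$L_n-L_{n+1}\ge2V_n+\Big(\frac\sigma2-5\eta\Big)Q_n-\frac{4c\eta}{T}\lambda_na_{n+1}. \tag{19}$$

By (15), $|A_n-a_n|\le\sqrt\eta\,(a_n+K_n)$. Therefore

$$\tfrac12(a_n+K_n)\le L_n\le(1+\sqrt\eta)(a_n+K_n)+2\eta\,\Pi_n. \tag{20}$$

We bound the terms on the right of (20) at the index $n+1$. From (6), $f_1$ and (15),
$$\lambda_na_{n+1}\le(1+\eta)\lambda_n\|v_n-u^*\|^2+(1+\eta^{-1})\lambda_n\Delta_n\le\frac{1+\eta}{\gamma}V_n+\eta Q_n .$$
Next,
$$\lambda_nK_{n+1}\le\lambda_nt_nQ_n\le\eta Q_n .$$
From (17), (8) and (15),
$$\lambda_n\Pi_{n+1}\le V_n+3c\lambda_na_{n+1}+\eta Q_n .$$
Insert these three bounds into (19) and (20). With a constant $M$ depending only on $c,\gamma,\sigma$, we get
$$L_n-L_{n+1}\ge(2-M\eta)V_n+\Big(\frac\sigma2-M\eta\Big)Q_n,$$
$$\gamma\lambda_nL_{n+1}\le(1+M\sqrt\eta)V_n+M\eta\,Q_n .$$

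Fix $\gamma''\in(\gamma',\gamma)$. Since $V_n,Q_n\ge0$, a sufficiently small $\eta$ gives
$$(1+2\gamma''\lambda_n)L_{n+1}\le L_n\qquad(n\ge N).$$
As $\lambda_n\to0$, we eventually have $1+2\gamma''\lambda_n\ge e^{2\gamma'\lambda_n}$. Hence $L_n=O(e^{-2\gamma'\Lambda_n})$. The estimates for $u_n$ and $w_n$ follow from (20) and (15). The estimate for $v_n$ then follows from (6). Finally, $\Lambda_n\to\infty$ by $S_2$.

(ii) This part adapts the argument of Alvarez and Attouch [22]. Put $b_n=t_n^2\|w_n-u_n\|^2$, so that $\Delta_n\le3\|d_n\|^2+2b_n$. For large $n$ we have $6t_n\delta_n\le1/12$, and (13) gives
$$A_{n+1}\le A_n-2\lambda_nW(v_n)-\tfrac14\|d_n\|^2+3b_n .$$
Also $|A_n-a_n|\le2\sqrt{a_nb_n}$, so $A_n\ge\frac12a_n-2b_n$. It follows that $A_n$ converges, $a_n$ is bounded and has the same limit, $\Delta_n\to0$, and $\sum\lambda_n\|v_n-u^*\|^2<\infty$. By (6), $\|v_n-u^*\|^2$ has that limit too, and $S_2$ forces it to be zero. Since $b_n\to0$, also $w_n\to u^*$. □

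Under (3), the sequence $t_n$ is bounded and $\sum\|w_n-u_n\|<\infty$. Thus part (ii) with $x_n=w_n$ contains Theorem 1 of [5]. Part (i) and Remark 1 remove the summability requirement.

**Corollary 1.** *Let Assumption 1, $T_1$ and $T_2$ hold, let every $x_n$ be admissible, and let $\theta\in[0,1)$. Suppose that one of the following holds:*

- *$\xi_n$ is nonincreasing and $\theta_n\in[0,\theta]$;*
- *$0\le\theta_{n+1}\le\theta\min\{1,\sqrt{\xi_{n+1}/\xi_n}\}$.*

*Then the conclusions of Theorem 1(i) hold, with $\Lambda_n\ge\sum_{k<n}\xi_k$. If $\theta_n\equiv\theta$, then $\Lambda_n=(1-\theta)^{-1}\sum_{k<n}\xi_k$.*

We turn to the lower bound. It covers every method that starts at $0$ and combines earlier points linearly, even with adaptive coefficients and unlimited memory. We use the zero-chain idea of [13,14], in which each subproblem reveals one coordinate. Here a single problem serves for all iterations, and one extra coordinate is never revealed.

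**Theorem 2.** *Let $\gamma>0$ and $\zeta_1,\zeta_2,\ldots>0$ satisfy $4\gamma\zeta_i<1$. There are a closed convex set $C\subset\ell^2$ containing $0$ and a bifunction $f$ on $\ell^2\times\ell^2$ with the following properties.*

*(i) On $\ell^2$, $f$ is strongly monotone with modulus $\gamma$ and Lipschitz-type with $c_1=c_2=\gamma/2$. Each $f(x,\cdot)$ is subdifferentiable on $C$. Problem (1) has a solution $u^*$ with $\|u^*\|=1$.*

*(ii) Suppose that*
$$z^i=\arg\min_{y\in C}\{\zeta_if(x^i,y)+\tfrac12\|w^i-y\|^2\},\qquad x^i,w^i\in\operatorname{span}\{z^1,\dots,z^{i-1}\},$$
*for $i\ge1$, where the empty span is $\{0\}$. Then every $z\in\operatorname{span}\{z^1,\dots,z^i\}$ satisfies*
$$\|z-u^*\|^2\ge\prod_{j=1}^{i}\big(1-2\sqrt{\gamma\zeta_j}\big).$$

**Proof.** Index the coordinates of $\ell^2$ by $0,1,2,\dots$. For $i\ge1$ put
$$r_i=\prod_{1\le j<i}\big(1-2\sqrt{\gamma\zeta_j}\big),\qquad \alpha_i=\sqrt{r_i-r_{i+1}},\qquad \beta_i=\frac{2r_i}{\alpha_i},$$
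and let $\alpha_0=(\lim_i r_i)^{1/2}$. Since $\alpha_i^2=2\sqrt{\gamma\zeta_i}\,r_i$, the vector $\alpha=(\alpha_i)_{i\ge0}$ satisfies

$$\|\alpha\|=1,\qquad \alpha_0^2+\sum_{j\ge i}\alpha_j^2=r_i,\qquad \gamma\zeta_i\beta_i^2=\alpha_i^2\qquad(i\ge1). \tag{21}$$

Let
$$C=\{y\in\ell^2:\ y_i\ge0\text{ and }\alpha_0y_i\ge\alpha_iy_0\text{ for all }i\ge0\}.$$
This closed convex cone contains $\alpha$. Define the continuous affine functions
$$\psi_0(y)=\alpha_0^2-\alpha_0y_0,\qquad \psi_i(y)=r_i+\alpha_0y_0+\sum_{j\ge i}\alpha_jy_j-\beta_iy_i\quad(i\ge1).$$
Put $\Psi=\sup\{0,\psi_0,\psi_1,\dots\}$ on $C$, and $\Psi=0$ outside $C$.

For $y\in C$ we have $\beta_iy_i\ge2\alpha_0^2y_i/\alpha_i\ge2\alpha_0y_0$. Hence
$$\psi_i(y)-\psi_0(y)\le(r_i-\alpha_0^2)+\sqrt{r_i-\alpha_0^2}\;\|y\|,$$
and the right side tends to $0$ as $i\to\infty$. So the supremum defining $\Psi(y)$ is finite and attained. Therefore $\Psi$ is subdifferentiable on $C$. Set
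$$f(u,v)=\gamma\big(\langle u-\alpha,v-u\rangle+\Psi(v)-\Psi(u)\big).$$
Then
$$f(u,v)+f(v,u)=-\gamma\|u-v\|^2,\qquad f(u,w)-f(u,v)-f(v,w)=\gamma\langle u-v,w-v\rangle .$$
By (21), every $\psi_i$ vanishes at $\alpha$. Thus $f(\alpha,v)=\gamma\Psi(v)\ge0$, and (i) holds with $u^*=\alpha$.

For (ii), let $E_i$ be the space of vectors supported on $\{1,\dots,i\}$, with $E_0=\{0\}$. By (21), $\operatorname{dist}(\alpha,E_i)^2=r_{i+1}$. By induction, it suffices to show that $x^i,w^i\in E_{i-1}$ implies $z^i\in E_i$.

Put $w'=w^i-\gamma\zeta_ix^i\in E_{i-1}$ and $g=\Psi-\langle\alpha,\cdot\rangle$. Then $z^i$ is the unique minimizer on $C$ of $\gamma\zeta_ig+\frac12\|w'-\cdot\|^2$. On $C$ we have $g\ge g_i$, where
$$g_i(y)=\max_{1\le j\le i}\big(\psi_j(y)-\langle\alpha,y\rangle\big)=\max_{1\le j\le i}\Big(r_j-\sum_{1\le k<j}\alpha_ky_k-\beta_jy_j\Big).$$
Let $\bar y$ minimize $\gamma\zeta_ig_i+\frac12\|w'-\cdot\|^2$ over the nonnegative orthant, which contains $C$. Since $g_i$ depends only on $y_1,\dots,y_i$, we have $\bar y\in E_i$, and hence $\bar y\in C$.

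The function $g_i$ is $\beta_i$-Lipschitz in $y_i$, and $w'_i=0$. Thus $\bar y_i\le\gamma\zeta_i\beta_i$, for otherwise a small decrease of $\bar y_i$ would lower the objective. By (21),
$$\psi_i(\bar y)\ge r_i-\gamma\zeta_i\beta_i^2=r_{i+1}.$$
On the other hand, $\psi_j(\bar y)=r_j\le r_{i+1}$ for $j>i$, and $0\le\psi_0(\bar y)=\alpha_0^2\le r_{i+1}$. Hence $g(\bar y)=g_i(\bar y)$. So $\bar y$ also solves the original subproblem, and $z^i=\bar y\in E_i$. □

Theorems 1 and 2 together give the exact condition on the stepsizes. Below, "every problem" means every problem satisfying Assumption 1, in any real Hilbert space and with any starting points. The constants in $O(\cdot)$ may depend on the problem.

**Theorem 3.** *Let $\xi_n>0$ tend to zero, put $H_n=\sum_{k<n}\sqrt{\xi_k}$, and consider Algorithm 1 with admissible $x_n$, for instance $x_n=u_n$.*

*(i) There is a sequence $\{\theta_n\}$ for which $u_n\to u^*$ strongly on every problem if and only if $\sum_n\sqrt{\xi_n}=\infty$.*

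*(ii) Let $0<\rho_n\to\infty$. There is a sequence $\{\theta_n\}$ for which $\|u_n-u^*\|=O(e^{-\rho_n})$ on every problem if and only if $\rho_n=o(H_n)$.*

*Both conditions remain necessary if $\theta_n$ may depend on the problem and the iterates. If $\xi_n$ is nonincreasing, the sufficiency holds with $\theta_n\in[0,1)$.*

**Proof.** *Sufficiency.* Let $\rho_n=o(H_n)$, so that $H_n\to\infty$. Put $\theta_0=0$ and
$$\tau_n=\sup_{k\ge n}\max\Big\{\sqrt{\xi_k},\sqrt{\rho_{k+1}/H_{k+1}}\Big\},\qquad t_n=\frac{\tau_n}{\sqrt{\xi_n}},\qquad \theta_{n+1}=\frac{t_n-1}{t_{n+1}} .$$
Then $t_n\ge1$, and $\xi_nt_n^2=\tau_n^2$ decreases to zero. So $S_1$ holds, and $S_3$ holds by Remark 1(c). Moreover,
$$\Lambda_n\ge\tau_{n-1}H_n\ge\sqrt{\rho_nH_n},$$
so $\Lambda_n/\rho_n\to\infty$ and $S_2$ holds. Theorem 1(i) gives the rate in (ii). For (i), take $\rho_n=\sqrt{H_n}$.

If $\xi_n$ is nonincreasing, replace $\tau_n$ by $\tau_n'$, where
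$$\tau'_0=\tau_0,\qquad \tau'_{n+1}=\max\{\tau_{n+1},\,\tau'_n-\tfrac12\sqrt{\xi_n}\}.$$
This sequence dominates $\tau_n$ and is nonincreasing. It tends to zero because $\tau_n\to0$ and $H_n\to\infty$. So the preceding argument still applies. Now $t_{n+1}\ge\tau'_{n+1}/\sqrt{\xi_n}\ge t_n-\frac12$, which gives $\theta_{n+1}<1$.

*Necessity.* Take any $\gamma>0$ with $16\gamma\sup_n\xi_n\le1$. Apply Theorem 2 with $\zeta_{2n+1}=\zeta_{2n+2}=\xi_n$, and start from $u_{-1}=u_0=0$. For any choice of $\theta_n$ and $x_n$, the points $v_0,u_1,v_1,u_2,\dots$ have the form required in Theorem 2(ii). Since $1-s\ge e^{-2s}$ on $[0,\frac12]$,
$$\|u_n-u^*\|\ge\prod_{k<n}\big(1-2\sqrt{\gamma\xi_k}\big)\ge e^{-4\sqrt\gamma\,H_n}.$$
If $H_n$ is bounded, convergence fails. If the error is $O(e^{-\rho_n})$, then $\rho_n\le4\sqrt\gamma H_n+O(1)$. This forces $H_n\to\infty$ and $\limsup\rho_n/H_n\le4\sqrt\gamma$. Letting $\gamma\to0$ completes the proof. □

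## 4. Application to Variational Inequality Problems

Let $C\subset D\subset\mathbb E$ and $G:D\to\mathbb E$. We seek $u^*\in C$ with $\langle G(u^*),v-u^*\rangle\ge0$ for all $v\in C$.

**Assumption 2.**

- $G_1$. There are a solution $u^*$ and $\gamma>0$ with $\langle G(u),u-u^*\rangle\ge\gamma\|u-u^*\|^2$ on $C$. This holds if the problem is solvable and $G$ is strongly pseudomonotone on $C$.
- $G_2$. The operator $G$ is $L$-Lipschitz on $D$, with $L>0$.

The bifunction $f(u,v)=\langle G(u),v-u\rangle$ satisfies Assumption 1 with $c_1=c_2=L/2$, and (5) always holds with $c_3=L$. Algorithm 1 becomes

$$v_n=P_C(w_n-\xi_nG(x_n)),\qquad u_{n+1}=P_C(w_n-\xi_nG(v_n)). \tag{22}$$

For $D=\mathbb E$ and $x_n=w_n$, this is the method of [5, Corollary 2], so Theorem 1 applies to that method unchanged. The problem in Theorem 2 has a nonsmooth term, and in the present setting weaker conditions suffice for convergence.

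**Theorem 4.** *Let Assumption 2 hold, and define $m_{-1}=1$ and $m_n=\xi_n+\theta_nm_{n-1}$. If $t_nm_n\to0$ and $S_2$ holds, then the sequences $u_n$, $v_n$ and $w_n$ in (22) converge strongly to $u^*$.*

**Proof.** Put $s_k=t_km_k$ and $q_k=t_k\theta_km_{k-1}$. Then $q_k=s_k-\lambda_k$ and, by (4), $q_{k+1}=s_k-m_k$. Since $m_k\le s_k$,

$$s_km_k\le2s_k\lambda_k+q_k^2-q_{k+1}^2. \tag{23}$$

Let $\varepsilon_k=162s_k^2+50s_k/\gamma$ and $\varepsilon=1/(16L^2)$. As $\xi_k\le\lambda_k\le s_k\to0$, there is $N$ such that $\delta_k\le\frac14$, $\gamma\lambda_k\le1$ and $\varepsilon_k\le\varepsilon$ for $k\ge N$.

Fix $n\ge N$ and any number
$$B\ge B_n:=\max\{\|u_0-u_{-1}\|,\|G(v_0)\|,\dots,\|G(v_n)\|\}.$$
Because $P_C$ is nonexpansive and $u_k\in C$,
$$\|u_{k+1}-u_k\|\le\theta_k\|u_k-u_{k-1}\|+\xi_kB\qquad(k\le n).$$
By induction, for $k\le n$,
$$\|u_{k+1}-u_k\|\le Bm_k,\qquad t_k\|w_k-u_k\|\le Bq_k,\qquad \Delta_k\le5B^2m_k^2 .$$
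For $N\le k\le n$, (6) then gives $\|v_k-u_k\|\le4Bs_k$. Hence $Y_k:=A_k+25B^2q_k^2$ satisfies
$$\tfrac12a_k\le Y_k\le(\sqrt{a_k}+5Bs_k)^2\le2\|v_k-u^*\|^2+162B^2s_k^2 .$$
By (14) and (23),

$$Y_{k+1}\le Y_k-2\gamma\lambda_k\|v_k-u^*\|^2+50B^2s_k\lambda_k\le(1-\gamma\lambda_k)Y_k+\gamma\lambda_kB^2\varepsilon_k. \tag{24}$$

Therefore $Y_k\le2\|v_N-u^*\|^2+\varepsilon B^2$ for $N\le k\le n$, and so
$$\|v_k-u^*\|\le\sqrt{2Y_k}+4Bs_k\le2\|v_N-u^*\|+\frac{B}{2L}.$$
Taking $B=B_n$ and using $G_2$, we obtain
$$B_n\le\max\big\{B_N,\ \|G(u^*)\|+2L\|v_N-u^*\|+\tfrac12B_n\big\}.$$
Thus $\sup_nB_n<\infty$. With $B=\sup_nB_n$, inequality (24) holds for all $k\ge N$, and Lemma 2 gives $Y_k\to0$. Hence $u_k\to u^*$. The bounds on $\|v_k-u_k\|$ and $\|w_k-u_k\|$ finish the proof. □

**Corollary 2.** *Let Assumption 2 and $T_1$ hold.*

*(i) If $T_2$ holds, then (22) converges strongly for every sequence $\theta_n\in[0,\theta]$ with $\theta<1$.*

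*(ii) Even without $T_2$, there is a sequence $\theta_n\in\{0,1\}$, depending only on the stepsizes, for which (22) converges strongly.*

**Proof.** In (i), $1\le t_n\le1/(1-\theta)$ and $m_n\to0$, so Theorem 4 applies.

For (ii), put $R(i,j)=\sum_{k=i}^j(j-k+1)\xi_k$, which tends to infinity with $j$. Divide the indices into consecutive blocks as follows. If the $l$-th block starts at $i$, it ends at the least $j\ge i$ with $R(i,j)\ge1/l$. Then
$$R(i,j)\le2R(i,j-1)+\xi_j\le2/l+\xi_j .$$
Set $\theta_i=0$, and $\theta_n=1$ for $i<n\le j$. On this block, $t_n=j-n+1$ and $m_n=\xi_i+\dots+\xi_n$. Hence $t_nm_n\le R(i,j)$, which tends to zero with $l\to\infty$. Also $\sum_{n=i}^j\lambda_n=R(i,j)\ge1/l$, so $S_2$ holds and Theorem 4 applies. □

## 5. Examples

Both examples are analytic; no numerical experiments are reported.

### 5.1. Example 1

The Nash–Cournot model tested in [5] has
$$f(u,v)=\langle Pu+Qv+q,\,v-u\rangle$$
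on a box in $\mathbb R^d$. Here $Q$ is symmetric positive semidefinite and $P-Q$ is symmetric positive definite. On all of $\mathbb R^d$, this bifunction is Lipschitz-type and strongly monotone, with $\gamma$ equal to the least eigenvalue of $P-Q$. So $x_n=w_n$ is admissible, and Theorem 1(i) applies to the original iteration (2).

Let $\xi_n=(n+1)^{-p}$ with $0<p<2$. Take $t_n=(n+1)^s$ with $\max\{0,p-1\}<s<p/2$. Then $S_1$–$S_3$ hold, and
$$\theta_n=\frac{n^s-1}{(n+1)^s}\quad(n\ge1),\qquad \Lambda_n\sim\frac{n^{1+s-p}}{1+s-p}.$$
Table 1 lists some choices, together with one for the borderline case $p=2$.

**Table 1.** Growth of $\Lambda_n$ in the error bound $O(e^{-\gamma'\Lambda_n})$.

| $\xi_n$ | Order of $\Lambda_n$ if $\theta_n\le\theta<1$ | Choice of $t_n$ | Resulting order of $\Lambda_n$ |
|---|---|---|---|
| $(n+1)^{-1/2}$ | $n^{1/2}$ | $(n+1)^{1/5}$ | $n^{7/10}$ |
| $(n+1)^{-1}$ | $\log n$ | $(n+1)^{2/5}$ | $n^{2/5}$ |
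| $(n+1)^{-3/2}$ | bounded | $(n+1)^{2/3}$ | $n^{1/6}$ |
| $(n+1)^{-2}$ | bounded | $(n+1)/\sqrt{\log(n+e)}$ | $\sqrt{\log n}$ |

### 5.2. Example 2

This example shows that $S_2$ cannot be omitted and that the constant $\gamma$ in Theorem 1(i) is sharp. Let $C=\mathbb E=\mathbb R$, $f(u,v)=\gamma u(v-u)$ and $u_{-1}=u_0=1$, so that $u^*=0$. Assume $\gamma\xi_nt_n^2\le1/8$ for all $n$.

Put $z_n=u_n+t_n(w_n-u_n)$. By (4),
$$z_{n+1}=u_n+t_n(u_{n+1}-u_n)=z_n-\gamma\lambda_nv_n .$$
We claim that $u_n>0$ and $\kappa_n:=1-z_n/u_n\in[0,\frac14]$. This holds for $n=0$. If it holds for $n$, then $w_n,x_n\in[\frac34u_n,u_n]$, so $0\le v_n\le u_n$. Thus $\kappa':=1-z_{n+1}/u_n$ satisfies
$$0\le\kappa'\le\kappa_n+\gamma\lambda_n\le\tfrac38 .$$
It follows that $u_{n+1}=u_n(1-\kappa'/t_n)>0$ and

$$0\le\kappa_{n+1}=\kappa'\,\frac{t_n-1}{t_n-\kappa'}\le\Big(1-\frac1{2t_n}\Big)\kappa_n+\frac{1}{2t_n}\cdot2\gamma\xi_nt_n^2\le\frac14 . \tag{25}$$

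This proves the claim. Since $v_n\le u_n=z_n/(1-\kappa_n)$,

$$u_n\ge z_n\ge\prod_{k<n}\Big(1-\frac{\gamma\lambda_k}{1-\kappa_k}\Big)\ge e^{-2\gamma\Lambda_n}. \tag{26}$$

So convergence fails without $S_2$. Under $S_1$ and $S_2$ we have $\sum1/t_n=\sum\lambda_n/(\xi_nt_n^2)=\infty$. Then (25) and Lemma 2 give $\kappa_n\to0$, and the product in (26) yields $u_n\ge e^{-(\gamma+o(1))\Lambda_n}$.

**Remark 2.** Suppose $\theta_n\le\theta<1$, as in [5], and $8\gamma\sup_n\xi_n\le(1-\theta)^2$. Then (26) gives
$$u_n\ge\exp\Big(-\frac{2\gamma}{1-\theta}\sum_{k<n}\xi_k\Big).$$
Such inertia therefore cannot dispense with $T_2$, and for $\xi_n=1/(n+1)$ it gives at best a polynomial rate on this problem.

## 6. Conclusions

For strongly pseudomonotone Lipschitz-type equilibrium problems with prescribed vanishing stepsizes, the sum $\sum_{k<n}\sqrt{\xi_k}$ determines both whether inertia can guarantee convergence and which rates it can guarantee. The inertial parameters that achieve this use no constant of the problem and no on-line safeguard.

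The rates are asymptotic, and the lower bound is infinite-dimensional. We make no claim about the unsafeguarded iteration (2) when the test (5) fails. In that case Algorithm 1 uses $x_n=u_n$.
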